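\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,geometry}
\usepackage[authoryear]{natbib}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{exmp}{Example}[section]
\newtheorem{ass}{Assumption}[section]
\newtheorem{rem}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Harm}{\mathrm{Harm}}
\newcommand{\Dist}{\mathrm{Dist}}
\newcommand{\Reg}{\mathrm{Regret}}
\newcommand{\Loss}{\mathrm{Loss}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Po}{\Pi_{\mathrm{o}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}

\title{Fair Policy Targeting without Leveling Down}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
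A planner who targets a social program may wish to choose the fairest policy among those that are Pareto optimal across groups. This paper determines for which notions of fairness that choice can be learned from data, and at what rate. A consistent rule exists for every policy class if and only if the notion depends on the policy only through the groups' welfare. This statistical counterpart of the Kaplow--Shavell theorem excludes statistical parity, incentive compatibility and counterfactual envy. A uniformly consistent rule exists if and only if no Pareto improvement ever counts as less fair. For every Lipschitz function of group welfare, a single formula gives the minimax rate. The rate either does not vanish or lies between $n^{-1/2}$ and $n^{-1/4}$. Every exponent in this range occurs, and the maximin criterion has rate $n^{-1/4}$. One estimator attains all the positive results.
\end{abstract}

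\noindent{\it Keywords:} Fairness, Minimax Rates, Pareto Optimal, Treatment Rules, Welfarism.

\section{Introduction}

Assigning a social program on the basis of observed characteristics can raise welfare, and it can also treat demographic groups very differently. A planner who responds with a parity constraint risks \emph{leveling down}: the constraint may be met by taking benefits from one group and giving them to nobody. \cite{vb} proposed to avoid this by ordering the two goals. The planner first discards every policy that is Pareto dominated across groups, and then picks the fairest of the rest. The proposal appears to accommodate any notion of fairness at no statistical cost. For several notions, the unfairness of their estimator exceeds the least unfairness on the frontier by at most order $\sqrt{v/n}$, where $v$ is the VC dimension of the policy class and $n$ is the sample size.

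That guarantee concerns the second goal. On the first, their estimator ensures only that no policy is much better for all groups at once. It can leave one group far below what it could have at no cost to the others, however large the sample (Example \ref{ex:level}). Whether the planner's choice can be learned is therefore open. Viviano and Bradic also ask how regret depends on the notion of fairness, which lower bounds hold for general notions, and how efficiency and fairness trade off in a decision-theoretic framework.

This paper answers these questions for a planner who insists on both goals. We score a policy by two numbers. Its \emph{harm} is the largest gain that some group could receive without any group losing. Its \emph{regret} is its unfairness in excess of the least unfairness on the frontier. Either number alone is easy to drive to zero. We ask when both can be.

Our first result classifies all regular notions of fairness, for any number of groups. Harm and regret can both vanish, for every policy class and distribution, if and only if the notion is \emph{welfarist}: policies that give each group the same welfare are equally fair. They can vanish uniformly over distributions if and only if the notion is \emph{Paretian}: a Pareto improvement is never less fair. A Paretian notion is the negative of a social welfare function, and minimizing it never conflicts with efficiency. Thus, whenever putting efficiency first can cost any fairness, no sample size is enough to guarantee the planner's choice.

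Our second result is the minimax rate for every notion that is a Lipschitz function of group welfare. Let $\Psi(t)$ be the most that unfairness can rise under a reform in which no group loses more than $t$ times the total net gain. The minimax value of the larger of harm and regret is of order
\[
\inf_{0<t\le1}\Big\{\Psi(t)+\frac1t\sqrt{\frac vn}\Big\}.
\]
The lower bound holds for every convex, group-blind class that shatters $v$ points. Table \ref{tab} lists some consequences.

\begin{table}[ht]\centering
\caption{Learning the fairest Pareto optimal policy.}\label{tab}
\begin{tabular}{lcc}\toprule
Notion of fairness & Consistent rule & Minimax rate\\ \midrule
Statistical parity, incentive compatibility, envy & no & does not vanish\\
Welfare disparity between groups & yes & does not vanish\\
Maximin & yes & $(v/n)^{1/4}$\\
Sum of shortfalls to the power $\beta>1$ & yes & $(v/n)^{\beta/(4\beta-2)}$\\
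Utilitarian or Gini with positive weights & yes & $(v/n)^{1/2}$\\ \bottomrule
\end{tabular}
\end{table}

All the positive results come from one estimator. It gives each group a small stake in total welfare, and then selects the fairest policy that is not clearly dominated. For every notion of fairness, welfarist or not, its harm vanishes and it is asymptotically as fair as any maximizer of a positively weighted sum of group welfare.

After a review of related work, Section \ref{sec:2} sets up the decision problem and Section \ref{sec:3} defines the estimator. Section \ref{sec:4} states the main theorems, Section \ref{sec:5} applies them to common notions of fairness, and Section \ref{sec:6} concludes. Proofs are in the Appendix.

\subsection{Related Literature}

We work in the framework of statistical treatment choice \citep{manski,kt,aw}, where maximizing average welfare has minimax regret $\sqrt{v/n}$. The decision problem is that of \cite{vb}. \cite{kim} extend it to network interference, and \cite{bian} use Pareto sets to combine two notions of fairness. \cite{hz} and \cite{fju} study statistical trade-offs between fairness and accuracy in prediction. To our knowledge, no earlier work characterizes the notions for which the fairest Pareto optimal policy is learnable, or gives its minimax rate for general notions.

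\cite{ks} proved that a continuous social ranking that is not welfarist violates the Pareto principle. \cite{hc} and \cite{nil} find such conflicts for algorithmic fairness constraints. Ranking by efficiency first and fairness second, as studied by \cite{tad}, escapes the conflict because it is discontinuous. Our classification shows that the escape closes once policies have to be estimated, although we impose no continuity on the statistical rule.

The closest statistical result is due to \cite{sun}, who shows that no rule is uniformly feasible and uniformly optimal under an estimated budget constraint. Our argument against uniform consistency uses the same two-point reasoning, and \cite{xu} observes a similar instability of Pareto sets in bandits. These arguments do not rule out pointwise consistency or determine rates. \cite{sl} relate empirical and population Pareto sets. \cite{diana} and \cite{ass} study the instability of leximin solutions.

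Several of our tools are classical. Harm is a version of the efficiency test of \cite{benson}. Efficiency with bounded trade-offs, and its density in the Pareto set, go back to \cite{abb}, \cite{geo} and \cite{henig}. Describing minimax rates by a modulus follows \cite{dl}. Lemma \ref{lem:diag} is a diagonal argument of the kind behind \cite{dp}, and the lower bounds use standard testing inequalities \citep{tsy}.

\section{Decision Making and Fairness}\label{sec:2}

Each unit has a group $S\in\{1,\dots,K\}$ with $K\ge2$, covariates $X\in\R^p$, and potential outcomes $Y(0),Y(1)$. We observe $n$ independent copies of $(Y,D,X,S)$, where $D\in\{0,1\}$ is the treatment and $Y=Y(D)$.

\begin{ass}[Experiment]\label{a:exp}
Fix $M\ge2$, $\delta>0$ and known group shares $p_s\ge\delta$. The model $\mathcal P$ consists of all laws of $(Y(0),Y(1),X,S)$ such that $P(S=s)=p_s$, $P(S=s\mid X)>0$, $|Y(d)|\le M$, and $X$ has bounded support. Given $(X,S)$, treatment is independent of the potential outcomes and has a known probability $e(X,S)\in[\delta,1-\delta]$.
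\end{ass}

The lower bounds below hold even if both potential outcomes are observed. Inequalities between vectors are coordinatewise, $\one$ is the vector of ones, and $\TV$ is total variation distance.

\subsection{Social Welfare}

A policy is a measurable map $\pi(x,s)\in[0,1]$ that gives the probability of treatment. It is \emph{blind} if it does not depend on $s$. Its welfare vector $W(\pi)\in\R^K$ has coordinates\footnote{\cite{vb} subtract $\E[Y(0)\mid S=s]$, which does not affect Pareto comparisons. We write $W(\pi,P)$ when the distribution needs to be explicit.}
\[
W_s(\pi)=\E\big[Y(0)+\pi(X,S)\{Y(1)-Y(0)\}\mid S=s\big].
\]
Let $\|\pi-\pi'\|_P=\max_s\E_P|\pi(X,s)-\pi'(X,s)|$. Welfare is continuous in this pseudometric. By a \emph{class} we always mean a set of policies $\Pi$ that satisfies the next assumption.

\begin{ass}[Policy classes]\label{a:class}
(A) Every $\pi\in\Pi$ is a pointwise limit of a sequence of convex combinations from a fixed family of $\{0,1\}$-valued policies of VC dimension at most $v$, where $1\le v<\infty$. (B) For every $P\in\mathcal P$, $\Pi$ is compact in $\|\cdot\|_P$.
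\end{ass}

We call $v$ the dimension of $\Pi$. Condition (A) allows both deterministic policies and lotteries. Condition (B) ensures that optimal policies exist. As usual, we take suprema and near-minimizers over $\Pi$ to be measurable.

\subsection{Pareto Principle and Harm}

The Pareto set $\Po$ consists of the $\pi\in\Pi$ for which no $\pi'\in\Pi$ has $W(\pi')\ge W(\pi)$ and $W(\pi')\ne W(\pi)$. We measure departures from it in two ways.

\begin{defn}[Harm and distance to the frontier]
\begin{align*}
\Harm(\pi)&=\max\big\{\|W(\pi')-W(\pi)\|_\infty:\ \pi'\in\Pi,\ W(\pi')\ge W(\pi)\big\},\\
\Dist(\pi)&=\inf\big\{\|W(\pi')-W(\pi)\|_\infty:\ \pi'\in\Po\big\}.
\end{align*}
\end{defn}

Harm is zero exactly on $\Po$, and $\Dist\le\Harm$ by Lemma \ref{lem:cone}. Small harm is not in itself a demanding requirement. The harm of a policy is at most $1/\delta$ times its loss of average welfare, so empirical welfare maximization has harm of order $\sqrt{v/n}$.

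\begin{exmp}[Leveling down on an estimated frontier]\label{ex:level}
Take two groups, no covariates, $Y(0)=0$, and treatment effects $\tau_1=1/2$ and $\tau_2=1$. A policy is any pair of treatment probabilities, and unfairness is $|W_1-W_2|$. The only Pareto optimal policy treats everyone.

The estimator of \cite{vb} minimizes estimated unfairness over the policies that come within $\lambda_0/\sqrt n$ of maximizing an estimated weighted welfare, for some weight in an equally spaced grid of $\sqrt n$ points covering $(0,1)$. Let $\lambda_0\ge1$, as their tuning requires. The grid contains a weight of at most $1/\sqrt n$ on group 2. At that weight the policy $(1,\hat\tau_1/\hat\tau_2)$ falls short by at most $(\hat\tau_2-\hat\tau_1)/\sqrt n$, so it is retained with probability tending to one. Its estimated unfairness is zero, and hence so is that of the selected policy. The selected policy therefore treats at most a fraction $1/2+o_P(1)$ of group 2, and its harm is at least $1/2-o_P(1)$. \qed
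\end{exmp}

\subsection{Decision Problem}

A \emph{criterion} assigns a real number $U(\pi,P)$, the unfairness, to every policy and every $P\in\mathcal P$.

\begin{ass}[Regular criteria]\label{a:U}
(A) For every $(\pi,P)$ and $\zeta>0$ there is $\eta>0$ such that $|U(\pi',P')-U(\pi,P)|\le\zeta$ whenever $\TV(P,P')\le\eta$ and $\|\pi'-\pi\|_P\le\eta$.
(B) The number $\eta$ can be chosen to depend on $\zeta$ only. For each class there is an estimator $\hat U$ such that $\Delta_n^U=\sup_{\pi\in\Pi}|\hat U(\pi)-U(\pi,P)|$ tends to zero in probability, uniformly in $P$.
\end{ass}

The impossibility results use only Condition (A). Condition (B) lets the planner estimate the unfairness of each policy, so that any remaining difficulty comes from the Pareto requirement. Define
\[
U^\star=\inf_{\pi\in\Po}U(\pi),\qquad \Reg(\pi)=\max\{U(\pi)-U^\star,0\},\qquad \Loss=\max\{\Harm,\Reg\}.
\]
A \emph{rule} $\hat\pi_n$ is a possibly randomized function of the sample with values in $\Pi$. It is \emph{consistent} if $P(\Loss(\hat\pi_n)>c)\to0$ for every $c>0$ and $P\in\mathcal P$. It is \emph{uniformly consistent} if this convergence is uniform in $P$.

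\begin{defn}[Welfarist and Paretian criteria]
A criterion is \emph{welfarist} if, for all $P,\pi,\pi'$, $W(\pi',P)=W(\pi,P)$ implies $U(\pi',P)=U(\pi,P)$. It is \emph{Paretian} if $W(\pi',P)\ge W(\pi,P)$ implies $U(\pi',P)\le U(\pi,P)$.
\end{defn}

Every Paretian criterion is welfarist. Both kinds may depend on features of $P$ such as baseline outcomes.

\section{Fair Targeting: Estimation}\label{sec:3}

We estimate welfare by
\[
\hat W_s(\pi)=\frac1n\sum_{i=1}^n\frac{1\{S_i=s\}}{p_s}\,Y_i\Big[\frac{D_i\,\pi(X_i,s)}{e(X_i,s)}+\frac{(1-D_i)\{1-\pi(X_i,s)\}}{1-e(X_i,s)}\Big].
\]
The maximal inequality for VC classes \citep[Lemmas A.1 and A.4]{kt} and the bounded differences inequality give a constant $c_0=c_0(M,\delta,K)$ with the following property. For every $P$ and $\gamma\in(0,1)$, with probability at least $1-\gamma$,
\begin{equation}\label{eq:conc}
\sup_{\pi\in\Pi}\|\hat W(\pi)-W(\pi)\|_\infty\le c_0\sqrt{\frac{v+\log(1/\gamma)}n}.
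\end{equation}
Convex combinations and pointwise limits do not increase the supremum. We use nothing else about $\hat W$, so any estimator that satisfies \eqref{eq:conc}, such as a doubly robust one, can take its place.

\subsection{Pareto Optimality with Bounded Trade-offs}

For $t\in[0,1]$, give each group a stake $t$ in total welfare:
\[
W^t_s=W_s+t\sum_{j=1}^KW_j,\qquad \mathcal C_t=\Big\{z\in\R^K:\ z_s+t\sum_{j=1}^Kz_j\ge0\ \text{ for all }s\Big\}.
\]
Let $\Po(t)$ be the Pareto set for $W^t$. Equivalently, $\pi\in\Po(t)$ if no $\pi'\in\Pi$ has $W(\pi')-W(\pi)\in\mathcal C_t\setminus\{0\}$. These sets grow as $t$ decreases, and $\Po(0)=\Po$. By Lemma \ref{lem:cone}, $\Po(t)$ contains every maximizer of a weighted average of group welfare whose weights are all at least $t>0$. Write
\[
U^\star_t=\inf_{\pi\in\Po(t)}U(\pi).
\]

\subsection{The Rule}

Let $\lambda$ be $2(K+1)$ times the right side of \eqref{eq:conc}, and define $\hat W^t$ from $\hat W$ as above. Set
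\begin{equation}\label{eq:rule}
\widehat\Pi_{\mathrm o}(t)=\Big\{\pi\in\Pi:\ \text{no }\pi'\in\Pi\text{ has }\hat W_s^t(\pi')>\hat W^t_s(\pi)+\lambda\text{ for all }s\Big\}.
\end{equation}
This set contains the near-maximizers of $\hat W_1^t$, so it is not empty. Our rule $\hat\pi(t)$ minimizes $\hat U$ over it, to within $1/n$. For a convex class, the adjustment amounts to keeping all Pareto weights above $t/(1+Kt)$. The form \eqref{eq:rule} also covers nonconvex classes, whose frontier need not be traced by weighted sums.

\section{Theoretical Analysis}\label{sec:4}

Assumptions \ref{a:exp} and \ref{a:class} are maintained throughout.

\subsection{Guarantees for a General Criterion}

\begin{thm}[Upper bound]\label{thm:upper}
For any criterion and any $P$, on the event \eqref{eq:conc} and for all $t\in(0,1]$,
\[
\Harm(\hat\pi(t))\le\frac{2\lambda}t,\qquad U(\hat\pi(t))\le U^\star_t+2\Delta^U_n+\frac1n .
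\]
\end{thm}

The parameter $t$ trades harm against the size of the set with which the rule competes on fairness. With $t=n^{-1/4}$ and $\gamma=1/n$, harm vanishes uniformly. What remains is the gap $U_t^\star-U^\star$. The next results show when it can be closed, by this rule or by any other.

\subsection{Which Criteria Can Be Learned}

\begin{thm}[Classification]\label{thm:class}
Let $U$ satisfy Assumption \ref{a:U}.
\begin{itemize}
\item[(a)] The following are equivalent: (i) $U$ is welfarist; (ii) every class admits a consistent rule; (iii) for every class, $U^\star$ admits an estimator that is consistent under every $P\in\mathcal P$.
\item[(b)] The following are equivalent: (i) $U$ is Paretian; (ii) every class admits a uniformly consistent rule.
\end{itemize}
In both parts, (ii) is achieved by $\hat\pi(n^{-1/4})$ with $\gamma=1/n$. The necessity of (i) requires only Assumption \ref{a:U}(A). It continues to hold if $\Harm$ is replaced by $\Dist$, and if only convex classes are considered.
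\end{thm}

To see why welfarism is needed, take a fair and an unfair policy with the same welfare. Add variants of the unfair one that also treat increasingly rare types of people. The variants help one group. If one of them costs the other groups nothing, the fair policy is dominated and must be dropped. If all of them have a cost, the fair policy is Pareto optimal and must be chosen. Any finite sample leaves the rarest types unseen. A rule that is eventually right in every case of the first kind is then wrong infinitely often in some fixed case of the second kind.

\begin{rem}[Scope]\label{rem:scope}
The theorem quantifies over classes, and a particular class may be easier. It also uses Pareto optimality in its usual sense. \cite{vb} define it this way, but compute with maximizers of positively weighted sums, which can form a smaller set. Against that smaller benchmark, Theorem \ref{thm:upper} gives pointwise consistency for every regular criterion. The obstruction in part (a) thus comes from Pareto optimal policies with unbounded trade-offs. Part (b) and the lower bounds of the next subsection hold for either benchmark, because the fair policies in those proofs maximize positively weighted sums. \qed
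\end{rem}

\subsection{Upper and Lower Bounds: Rate Characterization}\label{sec:rates}

Let $\mathcal W=[-1,1]^K$, and let $\mathcal P(\Pi)$ be the set of $P\in\mathcal P$ under which $W(\pi)\in\mathcal W$ for all $\pi\in\Pi$.\footnote{Since $M\ge2$, this keeps welfare away from the extremes $\pm M$, at which outcomes would have no noise.} On this set consider criteria $U(\pi)=u(W(\pi))$, where $u:\mathcal W\to\R$ is Lipschitz. We scale $u$ so that $|u(w)-u(w')|\le\|w-w'\|_\infty$. Define
\begin{align*}
\Psi(t)&=\max\{u(w')-u(w):\ w,w'\in\mathcal W,\ w'-w\in\mathcal C_t\},\\
\rho(\eps)&=\inf_{0<t\le1}\{\Psi(t)+\eps/t\}.
\end{align*}
The function $\Psi$ is nonnegative and nondecreasing, and it depends on the criterion alone. The minimax risk is the smallest loss that a rule can guarantee with probability $9/10$:
\[
\mathcal R_n(\Pi)=\inf\Big\{c:\ \text{some rule has }P(\Loss(\hat\pi_n)>c)\le1/10\text{ for all }P\in\mathcal P(\Pi)\Big\}.
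\]
A blind class \emph{shatters} $v$ covariate values if it realizes every pattern in $\{0,1\}^v$ on them.

\begin{thm}[Minimax rate]\label{thm:rate}
Let $2\le v\le n$. There is $C=C(M,\delta,K)$ such that, for every $u$ and every convex blind class of dimension $v$ that shatters $v$ points,
\[
\frac1{1280K}\,\rho\big(\sqrt{v/n}\big)\ \le\ \mathcal R_n(\Pi)\ \le\ C\rho\big(\sqrt{v/n}\big).
\]
The upper bound holds for every class of dimension $v$. For each $v$ there is also a deterministic class of dimension $v$, the same for all $n$ and $u$, for which the lower bound holds with $\Dist$ in place of $\Harm$.
\end{thm}

The constants do not depend on the criterion. The lower bound follows from a statement about the whole trade-off between harm and regret, which mirrors Theorem \ref{thm:upper} at each value of $t$.

\begin{thm}[Lower bound]\label{thm:lower}
Let $2\le v\le n$, $\eps=\sqrt{v/n}$, $0<t\le1/(4K)$ and $r=\eps/(32Kt)$. Let $\Pi$ be a convex blind class that shatters $v$ points, and let $\hat\pi_n$ be any rule.
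\begin{itemize}
\item[(a)] For some $P\in\mathcal P(\Pi)$, with probability at least $1/7$,
\[
\Harm(\hat\pi_n)\ge r\qquad\text{or}\qquad\Reg(\hat\pi_n)\ge\Psi(t)/3-3\eps-2r .
\]
If $u$ is nonincreasing, the term $2r$ can be omitted.
\item[(b)] For some $P\in\mathcal P(\Pi)$, $\Harm(\hat\pi_n)\ge\eps/32$ with probability at least $1/7$.
\end{itemize}
For the deterministic class of Theorem \ref{thm:rate}, both parts hold with $\Dist$ in place of $\Harm$.
\end{thm}

Where the frontier has slope $t$, an estimation error of $\eps$ in one group's welfare is worth $\eps/t$ to another. A rule can avoid that much harm only by leaving this part of the frontier, and leaving it can cost $\Psi(t)$ in fairness.

\begin{cor}[Possible rates]\label{cor:rates}
For the classes in Theorem \ref{thm:rate} that satisfy both bounds, the following hold, with constants independent of $v$ and $n$.
\begin{itemize}
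\item[(i)] If $u$ is not nonincreasing, $\mathcal R_n$ is bounded away from zero. If it is, $(v/n)^{1/2}\lesssim\mathcal R_n\lesssim(v/n)^{1/4}$.
\item[(ii)] $\mathcal R_n\asymp(v/n)^{1/2}$ if and only if $\Psi(t)=0$ for some $t>0$. This holds when $-u$ is a minimum of weighted averages with weights bounded away from zero.
\item[(iii)] For the maximin criterion $u(w)=-\min_sw_s$, $\mathcal R_n\asymp(v/n)^{1/4}$.
\item[(iv)] For $u(w)$ proportional to $\sum_s(1-w_s)^\beta$ with $\beta>1$, $\mathcal R_n\asymp(v/n)^{\beta/(4\beta-2)}$.
\end{itemize}
\end{cor}

Part (ii) covers utilitarian and generalized Gini criteria with positive weights. The exponents in part (iv) fill the interval $(1/4,1/2)$, and squared shortfalls give $1/3$. For maximin, $\Psi(t)\asymp t$. Theorem \ref{thm:lower} then shows that guarantees $H$ on harm and $R$ on regret must satisfy $H(R+\eps)\gtrsim\eps$, and Theorem \ref{thm:upper} attains this curve. In particular, a maximin planner who insists on regret of order $n^{-1/2}$ cannot guarantee vanishing harm.

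\begin{rem}[Choosing $t$ from the data]
For a Paretian criterion, let $\hat t$ minimize $\hat U(\hat\pi(t))+2\lambda/t$ to within $1/n$. Every policy has $U\ge U^\star$ by Lemma \ref{lem:cone}(i). Moreover $\hat U(\hat\pi(t))\le U_t^\star+\Delta_n^U+1/n$ by the proof of Theorem \ref{thm:upper}. So on the event \eqref{eq:conc},
\[
\Loss(\hat\pi(\hat t\,))\le\inf_{0<t\le1}\{U_t^\star-U^\star+2\lambda/t\}+2\Delta^U_n+2/n .
\]
For $U=u(W)$, this rule attains the minimax rate without using $\Psi$. It also has rate $\sqrt{v/n}$ under any fixed distribution at which a fairest policy maximizes a positively weighted sum. \qed
\end{rem}

\section{Predictive and Counterfactual UnFairness}\label{sec:5}

We now place the criteria of \cite{vb} in the classification. Let $K=2$, let $s'$ be the group other than $s$, and put $m_{d,s}(x)=\E[Y(d)\mid X=x,S=s]$ and $\tau_s=m_{1,s}-m_{0,s}$. The criteria are
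\begin{align*}
\text{prediction disparity:}\quad&\E[\pi(X,1)\mid S=1]-\E[\pi(X,2)\mid S=2],\\
\text{welfare disparity:}\quad&\E[\tau_1(X)\pi(X,1)\mid S=1]-\E[\tau_2(X)\pi(X,2)\mid S=2],\\
\text{incentive to misreport:}\quad&\textstyle\sum_s\E[\tau_s(X)\{\pi(X,s')-\pi(X,s)\}\mid S=s],\\
\text{counterfactual envy:}\quad&\textstyle\sum_s\big(\E[m_{0,s}(X)+\tau_s(X)\pi(X,s')\mid S=s']-W_s(\pi)\big).
\end{align*}
The first two may also be taken in absolute value. The first three are means of bounded scores that are linear in $\pi$, so they satisfy Assumption \ref{a:U}. Counterfactual envy satisfies Condition (A).\footnote{If $P'\to P$ in total variation, the regression functions of group $s$ converge in measure under that group's covariate law. They then converge in measure under the other group's law, which is equivalent to it by Assumption \ref{a:exp}.}

Suppose that treatment has no effect on group 1 and has effect one on group 2. Treating nobody and treating only group 1 give the same welfare. They differ by one in prediction disparity, in the incentive to misreport, and in counterfactual envy. None of these three criteria is welfarist, so each has a class with no consistent rule. Welfare disparity is welfarist but not Paretian, so it can be learned pointwise but not uniformly. Once harm is counted, predictive and counterfactual notions are therefore on the same side of the dividing line.

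The failure already occurs for eligibility thresholds, and it can be almost as large as the criterion allows.

\begin{prop}[Thresholds and statistical parity]\label{prop:thr}
Let $K=2$ and $p=1$. Let $\Pi$ consist of the policies $1\{x\le b\}$ and $1\{x<b\}$ for $b\in[-\infty,\infty]$, and let $U$ be the absolute prediction disparity. Fix $c<1$. If $\Dist(\hat\pi_n)\to0$ in probability under every $P\in\mathcal P$, then there is $P\in\mathcal P$ with
\[
U^\star=0\qquad\text{and}\qquad\limsup_{n\to\infty}P\big(U(\hat\pi_n)\ge c\big)=1 .
\]
\end{prop}

\section{Conclusion}\label{sec:6}

With a known distribution, any notion of fairness can be reconciled with the Pareto principle by ranking it second. With an estimated distribution, this works for all policy classes only for welfarist notions, and it works uniformly only for social welfare functions. For Lipschitz functions of group welfare, the rate is set by how the notion responds when a small loss for one group buys a large gain for another. A planner committed to a notion such as statistical parity can still obtain finite-sample guarantees by bounding the trade-offs between groups in advance. We have treated the number of groups as fixed, and the sharp dependence of the rates on it remains open.

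\appendix
\section{Main Proofs}

\subsection{Auxiliary Lemmas}

\begin{lem}\label{lem:cone}
Fix $P$, a class $\Pi$ and $t\in[0,1]$.
\begin{itemize}
\item[(i)] For each $\pi\in\Pi$ there is $\pi_t\in\Po(t)$ with $W(\pi_t)-W(\pi)\in\mathcal C_t$. In particular, $W(\pi_t)\ge W(\pi)-2MKt\one$.
\item[(ii)] If $\pi\in\Po$, then $W(\pi_t)\to W(\pi)$ as $t\to0$.
\item[(iii)] If $t>0$, $\sum_s\alpha_s=1$ and $\alpha_s\ge t$ for all $s$, then $\alpha^\top z>0$ for all $z\in\mathcal C_t\setminus\{0\}$.
\end{itemize}
\end{lem}

\begin{proof}
Summing the inequalities that define $\mathcal C_t$ gives $\sum_sz_s\ge0$. If the sum is zero then $z\ge0$, so $z=0$. Hence every nonzero $z\in\mathcal C_t$ has a positive sum.

(i) Let $\pi_t$ maximize $\sum_sW_s(\pi')$ over the nonempty compact set of $\pi'\in\Pi$ with $W(\pi')-W(\pi)\in\mathcal C_t$. Suppose that $W(\pi'')-W(\pi_t)\in\mathcal C_t\setminus\{0\}$. Since $\mathcal C_t$ is a convex cone, $\pi''$ lies in the same set, and it has a larger sum. This is a contradiction. The last claim holds because total welfare varies by at most $2MK$.

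(ii) Every limit point of $W(\pi_t)$ lies in the compact set $W(\Pi)$ and is at least $W(\pi)$ by (i). It equals $W(\pi)$ because $\pi\in\Po$.

(iii) Put $\mu_s=\alpha_s-t/(1+Kt)>0$, so that $\sum_s\mu_s=1/(1+Kt)$. Then $\alpha^\top z=\sum_s\mu_s(z_s+t\sum_jz_j)$. The terms are nonnegative and not all zero.
\end{proof}

Call $\theta\in\{0,1\}^{\mathbb N}$ \emph{finite} if it has finitely many ones, and \emph{infinite} otherwise.

\begin{lem}\label{lem:diag}
Suppose that $\TV(P_\theta,P_{\theta'})\le2^{-k}$ whenever $\theta$ and $\theta'$ agree in their first $k$ coordinates. Let $E_n$ be an event determined by a sample of size $n$ and an independent randomization. If $P_\theta(E_n)\to0$ for every finite $\theta$, then $\liminf_nP_\theta(E_n)=0$ for some infinite $\theta$.
\end{lem}

\begin{proof}
Set $n_0=k_0=0$. At step $j\ge1$, let $\theta^j$ be the indicator of $\{k_1,\dots,k_{j-1}\}$. Choose $n_j>n_{j-1}$ with $P_{\theta^j}(E_{n_j})\le1/j$, and then $k_j>k_{j-1}$ with $n_j2^{1-k_j}\le1/j$. The indicator $\theta$ of $\{k_1,k_2,\dots\}$ is infinite and agrees with $\theta^j$ in the first $k_j-1$ coordinates. Hence $P_\theta(E_{n_j})\le P_{\theta^j}(E_{n_j})+n_j2^{1-k_j}\le2/j$.
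\end{proof}

\begin{lem}\label{lem:pair}
In the setting of Section \ref{sec:rates}, let $0<t\le1/(4K)$ and $\Psi(t)>9\eps>0$. There are $a$ and $z$ with $a,a+z\in[-1+\eps,1-\eps]^K$ such that, with $\ell=\max_sz_s$,
\[
u(a+z)-u(a)\ge\Psi(t)/3-2\eps,\qquad -Kt\ell\le\min_sz_s<0,\qquad\ell=\|z\|_\infty .
\]
\end{lem}

\begin{proof}
Since $\Psi\le2$, we have $\eps<1$. Let $w,w'$ attain $\Psi(t)$. Their difference $z$ is a nonzero element of $\mathcal C_t$, so $\ell>0$ and $z_s\ge-t\sum_jz_j\ge-Kt\ell$. If $z$ has a negative coordinate, keep this pair.

Otherwise $z\ge0$. Move from $w$ to $w'$ in two steps, changing the first coordinate and then the others. One step raises $u$ by at least $\Psi(t)/2$. Its increment is nonnegative and nonzero, and it has a zero coordinate because $K\ge2$. Make that coordinate slightly negative, by raising it at the start of the step or lowering it at the end. One of these moves stays in $\mathcal W$. If the move is small, the new pair raises $u$ by at least $\Psi(t)/3$ and has $-Kt\ell\le\min_sz_s<0$.

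Finally, multiply both points by $1-\eps$. This preserves the inequalities on $z$ and changes each value of $u$ by at most $\eps$. We have $\ell=\|z\|_\infty$ because $Kt<1$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:upper}}

On the event \eqref{eq:conc}, $|\hat W^t_s(\pi)-W_s^t(\pi)|\le\lambda/2$ for all $\pi$, $s$ and $t\le1$.

Let $\pi\in\widehat\Pi_{\mathrm o}(t)$. Suppose that $W(\pi')\ge W(\pi)$, and put $h=\|W(\pi')-W(\pi)\|_\infty$. Total welfare rises by at least $h$, so $\hat W_s^t(\pi')-\hat W_s^t(\pi)\ge th-\lambda$ for every $s$. By \eqref{eq:rule}, $th-\lambda\le\lambda$. This proves the bound on harm.

If $\pi\notin\widehat\Pi_{\mathrm o}(t)$, some $\pi'$ has $W_s^t(\pi')>W^t_s(\pi)$ for all $s$, so $\pi\notin\Po(t)$. Hence $\Po(t)\subseteq\widehat\Pi_{\mathrm o}(t)$, and $\hat U(\hat\pi(t))\le U_t^\star+\Delta_n^U+1/n$. Replacing $\hat U$ by $U$ adds at most $\Delta_n^U$. \qed

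\subsection{Proof of Theorem \ref{thm:class}}

Let $\hat\pi_n=\hat\pi(n^{-1/4})$ with $\gamma=1/n$. By Theorem \ref{thm:upper}, its harm vanishes uniformly in probability. It is therefore consistent if $U_t^\star\to U^\star$ as $t\to0$ for each $P$, and uniformly consistent if this convergence is uniform in $P$.

\paragraph{Sufficiency in (a).} Fix $P$. By welfarism, $U(\pi,P)=u_P(W(\pi))$ for a function $u_P$ on the compact set $W(\Pi)$. This function is continuous. Indeed, if $W(\pi_k)\to W(\pi)$, every subsequence of $(\pi_k)$ has a further subsequence that converges to some $\pi'$ with $W(\pi')=W(\pi)$. Along it, $U(\pi_k)\to U(\pi')=U(\pi)$.

For $\pi\in\Po$, Lemma \ref{lem:cone} now gives $U^\star\le U_t^\star\le U(\pi_t)\to U(\pi)$. Taking the infimum over $\pi$ shows that $U_t^\star\to U^\star$, which proves (ii). Since $\Dist(\hat\pi_n)\to0$ in probability and $u_P$ is uniformly continuous, we also have $U(\hat\pi_n)\ge U^\star-o_P(1)$. So $\hat U(\hat\pi_n)$ is consistent for $U^\star$, which proves (iii).

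\paragraph{Sufficiency in (b).} Given $\zeta>0$, take $\eta<1$ from Assumption \ref{a:U}(B), and let $t\le\eta/K$. Fix $P$ and $\pi\in\Po$, and take $\pi_t$ from Lemma \ref{lem:cone}. Choose $x_0$ outside the support of $X$. Let $Q$ have $X=x_0$, group shares $p_s$, $Y(0)=-M$ and $Y(1)=M$, and let $P'=(1-\eta)P+\eta Q$. Modify the two policies at $x_0$ so that $\pi_t$ treats and $\pi$ does not, and call the results $\pi_t'$ and $\pi'$. For every $s$,
\[
W_s(\pi_t',P')-W_s(\pi',P')\ge-2MKt+2M\eta\ge0 .
\]
Since $U$ is Paretian,
\[
U(\pi_t,P)\le U(\pi_t',P')+\zeta\le U(\pi',P')+\zeta\le U(\pi,P)+2\zeta .
\]
Thus $U_t^\star\le U^\star+2\zeta$ for all $P$.

\paragraph{Necessity in (a).} Suppose that $U$ is not welfarist. Then there are $P$, $\pi^\dagger$, $\pi^\circ$ and $\zeta>0$ with
\[
W(\pi^\dagger,P)=W(\pi^\circ,P),\qquad U(\pi^\dagger,P)=u_0,\qquad U(\pi^\circ,P)=u_0+4\zeta .
\]
Choose $\eta\in(0,1)$ that satisfies Assumption \ref{a:U}(A) for this $\zeta$ at both $(\pi^\dagger,P)$ and $(\pi^\circ,P)$.

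Take a bounded sequence of distinct points $x_1,x_2,\dots$ outside the support of $X$. Under $Q_\theta$, let $S$ have shares $p_s$, and let $X=x_k$ with probability $2^{-k}$, independently of $S$. Let $Y(0)=0$. At $x_k$, let $Y(1)$ equal $-\theta_k$ in group 1, $1$ in group 2, and $0$ in any other group. The laws $P_\theta=(1-\eta)P+\eta Q_\theta$ belong to $\mathcal P$ and satisfy the condition of Lemma \ref{lem:diag}.

Set $\pi^\dagger=0$ at the new points. For $k\in\mathbb N\cup\{\infty\}$, let $\pi_k$ equal $\pi^\circ$ away from the new points, and let it treat $x_j$ exactly when $j\ge k$. Let $\Pi$ be either the set consisting of $\pi^\dagger$ and all the $\pi_k$, or the set of their countable convex combinations. Both sets are sequentially compact under pointwise convergence. Each of $\pi^\dagger$ and the $\pi_k$ is a uniform limit of averages of indicators of its superlevel sets. These sets form two chains away from the new points and one chain on them, so their VC dimension is at most 3. Hence $\Pi$ is a class.

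Under $P_\theta$,
\begin{equation}\label{eq:tail}
W(\pi_k)-W(\pi^\dagger)=\eta\Big(-\sum_{j\ge k}2^{-j}\theta_j,\ 2^{1-k},\ 0,\dots,0\Big).
\end{equation}
Let $q(\pi)$ be the weight that $\pi\in\Pi$ puts on $\pi^\dagger$. It is well defined, because $\|\pi^\dagger-\pi^\circ\|_P>0$ by continuity of $U$. Since $\|\pi-\pi^\circ\|_P\le q(\pi)$, the choice of $\eta$ gives
\begin{equation}\label{eq:sep}
U(\pi^\dagger,P_\theta)\le u_0+\zeta,\qquad U(\pi,P_\theta)\ge u_0+3\zeta\quad\text{if }q(\pi)\le\eta .
\end{equation}

Let $\theta$ be finite, with $\theta_j=0$ for $j\ge k_0$. By \eqref{eq:tail}, moving weight from $\pi^\dagger$ to $\pi_{k_0}$ is a Pareto improvement. So $q=0$ on $\Po$, and $U^\star\ge u_0+3\zeta$. For $k>k_0$, the vector $W(\pi_k)$ is dominated by $W(\pi_{k_0})$ and lies on the segment joining it to $W(\pi^\dagger)$. Hence $W(\Po)$ is either finite or a union of faces of a polygon, and it is closed. The welfare vectors of the policies with $q\ge\eta$ form a compact set disjoint from it. So $\Dist$ is bounded away from zero on $\{q\ge\eta\}$.

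Let $\theta$ be infinite. By \eqref{eq:tail}, any weight on a $\pi_k$ with $k<\infty$ puts $W_1$ strictly below $W_1(\pi^\dagger)$, and all other policies have the same welfare as $\pi^\dagger$. So $\pi^\dagger\in\Po$ and $U^\star\le u_0+\zeta$. By \eqref{eq:sep}, every policy with $q\le\eta$ has regret at least $2\zeta$.

Now take any rule with $\Dist(\hat\pi_n)\to0$ in probability under every finite $\theta$. The events $E_n=\{q(\hat\pi_n)>\eta\}$ satisfy the hypothesis of Lemma \ref{lem:diag}. For some infinite $\theta$, therefore, $\limsup_nP_\theta(\Reg(\hat\pi_n)\ge2\zeta)=1$, and (ii) fails. If $T_n$ is consistent for $U^\star$ under every finite $\theta$, the same lemma with $E_n=\{T_n\le u_0+2\zeta\}$ shows that it is inconsistent under some infinite $\theta$. So (iii) fails.

\paragraph{Necessity in (b).} Suppose that $W(\pi^\circ,P)\ge W(\pi^\dagger,P)$ and $U(\pi^\circ,P)>U(\pi^\dagger,P)$. Change $\pi^\dagger$ into $\pi^\circ$ one group at a time. No step lowers any group's welfare, and some step raises $U$. We may therefore assume that the two policies differ only in one group, which we label 2. Write $4\zeta$ for their difference in unfairness, and choose $\eta$ as above.

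Take $x_0$ outside the support of $X$, and let $\pi^\circ$ treat it while $\pi^\dagger$ does not. Under $Q_\vartheta$, let $X=x_0$, let $S$ have shares $p_s$, and let $Y(0)=0$. Let $Y(1)=1$ in group 2, let $Y(1)=-1$ with probability $\vartheta$ in group 1, and let $Y(1)=0$ otherwise. Put $P_\vartheta=(1-\eta)P+\eta Q_\vartheta$. Let $\Pi$ be $\{\pi^\dagger,\pi^\circ\}$ or its convex hull, and let $q$ again be the weight on $\pi^\dagger$.

Under $P_0$, only $\pi^\circ$ is Pareto optimal, and $q>\eta$ implies $\Dist\ge\eta^2$. Under $P_\vartheta$ with $\vartheta>0$, the policy $\pi^\dagger$ uniquely maximizes $W_1$, so it is Pareto optimal and $q\le\eta$ implies $\Reg\ge2\zeta$. For every rule,
\[
P_0\big(\Dist(\hat\pi_n)\ge\eta^2\big)+P_\vartheta\big(\Reg(\hat\pi_n)\ge2\zeta\big)\ge1-n\vartheta .
\]
Taking $\vartheta=1/(2n)$ rules out uniform consistency. \qed

\subsection{Proof of Theorem \ref{thm:rate}}

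Put $\eps=\sqrt{v/n}$. For the upper bound, take $\gamma=1/10$, and let $\hat U$ be $u$ evaluated at the coordinatewise projection of $\hat W$ onto $\mathcal W$. On the event \eqref{eq:conc}, both $\lambda$ and $\Delta_n^U$ are at most a constant times $\eps$. Lemma \ref{lem:cone}(i) and the definition of $\Psi$ give $U_t^\star\le U^\star+\Psi(t)$ for $P\in\mathcal P(\Pi)$. By Theorem \ref{thm:upper}, $\Loss(\hat\pi(t))$ is at most a constant times $\Psi(t)+\eps/t$. Now take the infimum over $t$.

For the lower bound we use Theorem \ref{thm:lower}, which is proved next. Write $\rho=\rho(\eps)$. If $\rho<40K\eps$, part (b) gives $\mathcal R_n\ge\eps/32\ge\rho/(1280K)$. Otherwise put $t=2\eps/\rho\le1/(20K)$, so that $r=\rho/(64K)$. Since $\rho\le\Psi(t)+\eps/t$, we have $\Psi(t)\ge\rho/2$. Then
\[
\Psi(t)/3-3\eps-2r\ge\rho\Big(\frac16-\frac3{80}-\frac1{64}\Big)\ge r,
\]
and part (a) gives $\mathcal R_n\ge\rho/(64K)$. \qed

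\subsection{Proof of Theorem \ref{thm:lower}}

Put $\kappa=\eps/4\le1/4$. Part (a) is trivial if $\Psi(t)\le9\eps$, because regret is nonnegative. For part (a) we therefore take $a$, $z$ and $\ell$ from Lemma \ref{lem:pair}. For part (b) we take $a=z=0$. In all the distributions below, $X$ is independent of $S$, outcomes lie in $[-2,2]$, and all welfare vectors lie in $\mathcal W$.

\paragraph{Convex classes.} Let $x_0,\dots,x_J$ be shattered, where $J=v-1$. By convexity, the restrictions of $\Pi$ to these points fill $[0,1]^v$. Give $x_0$ probability $1/2$ and each other point probability $1/(2J)$. For $b\in\{0,1\}^J$, define $P_b$ as follows.
\begin{itemize}
\item At $x_0$, in group $s$, $Y(0)=2a_s-\kappa$ and $Y(1)=2(a_s+z_s)-\kappa$.
\item At $x_j$ with $j\ge1$, $Y(1)=-Y(0)\in\{-1,1\}$, and $Y(1)$ has mean $\kappa(2b_j-1)$ in every group.
\end{itemize}
The point $x_j$ contributes $\kappa(1-2|\pi(x_j)-b_j|)/(2J)$ to each group's welfare. Hence
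\begin{equation}\label{eq:cube}
W(\pi)=a+\pi(x_0)z-\kappa A_b(\pi)\one,\qquad A_b(\pi)=\frac1J\sum_{j=1}^J|\pi(x_j)-b_j|\in[0,1].
\end{equation}

If $b$ and $b'$ differ only in coordinate $j$, the Kullback--Leibler divergence between the samples is at most
\[
\frac n{2J}\,\kappa\log\frac{1+\kappa}{1-\kappa}\le\frac{3n\kappa^2}{2J}=\frac{3v}{32J}\le\frac3{16}.
\]
By Pinsker's inequality their total variation distance is below $1/2$. So $\E_b|\hat\pi_n(x_j)-b_j|+\E_{b'}|\hat\pi_n(x_j)-b'_j|\ge1/2$. Averaging over $b$ and $j$ gives some $b$ with $\E_bA_b(\hat\pi_n)\ge1/4$. Since $A_b\le1$, the event $A_b(\hat\pi_n)\ge1/8$ has $P_b$-probability at least $1/7$.

We work on that event. Resetting $\hat\pi_n(x_j)$ to $b_j$ for all $j\ge1$ raises every group's welfare by at least $\kappa/8=\eps/32$. This proves (b). For (a), let $q=\hat\pi_n(x_0)$, and note that $Ktr=\eps/32$.

Suppose that $(1-q)\ell\ge r$. In addition to the reset, raise $q$ by $r/\ell$. Each group's welfare changes by at least $\eps/32-Ktr=0$, and a group with $z_s=\ell$ gains at least $r$. So $\Harm(\hat\pi_n)\ge r$.

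Suppose instead that $(1-q)\ell<r$. The vector $a$ is attainable, and it is Pareto optimal by \eqref{eq:cube} because $z$ has a negative coordinate. So $U^\star\le u(a)$. Also $\|W(\hat\pi_n)-(a+z)\|_\infty\le r+\kappa$, which gives
\[
\Reg(\hat\pi_n)\ge u(a+z)-u(a)-r-\kappa\ge\Psi(t)/3-3\eps-r .
\]
If $u$ is nonincreasing, use instead $W(\hat\pi_n)\le a+z+Ktr\one$. The right side lies in $\mathcal W$, so $u(W(\hat\pi_n))\ge u(a+z)-\eps/32$. The regret is then at least $\Psi(t)/3-3\eps$.

\paragraph{A deterministic class.} Identify $\R$ with the first coordinate axis. Let $N=2^{v-2}$, and let $\phi_1,\dots,\phi_{2N}$ be Rademacher functions on $(-1,0)$. They take values $\pm1$, and under the uniform law they have mean zero and are orthogonal. For $j\ge0$ and $1\le k\le2N$, let $\pi_{j,k}$ treat the integers $1,\dots,j$ and the set $\{\phi_k=1\}$. Let
\[
\Pi=\{\pi_{j,k}:\ j\text{ and }k\text{ have the same parity}\}.
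\]
A shattered set contains at most one positive integer, and at most $\log_2(2N)=v-1$ points of $(-1,0)$. The restrictions of $\Pi$ to a bounded set are finite in number. So $\Pi$ is a class of dimension $v$.

Given $m\ge1$, let $X$ be uniform on $\{1,\dots,m\}$ with probability $1/2$, and uniform on $(-1,0)$ otherwise. At the integers, let $Y(0)=2a_s$ and $Y(1)=2(a_s+z_s)$ in group $s$. On $(-1,0)$, let $Y(1)=-Y(0)\in\{-1,1\}$. The conditional mean of $Y(1)$ there is zero under $P_0$, and $\kappa\phi_k(X)$ under $P_k$ for $1\le k\le2N$. Then, under $P_k$ for $0\le k\le2N$,
\begin{equation}\label{eq:stairs}
W(\pi_{j,k'})=a+\frac{\min(j,m)}m\,z+\frac\eps8\,1\{k'=k\}\,\one .
\end{equation}

Let $L_k$ be the likelihood ratio of $P_k$ to $P_0$ for one unit. Orthogonality gives $\E_0L_kL_{k'}=1+(\kappa^2/2)1\{k=k'\}$. Consider the average of the sample laws $P_k^n$ over the $N$ indices $k\ge1$ of one parity. Its $\chi^2$ divergence from $P_0^n$ is
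\[
\frac{(1+\kappa^2/2)^n-1}N\le\frac{\exp(v/32)-1}{2^{v-2}}\le\exp(1/16)-1<\frac19,
\]
where the middle ratio decreases in $v\ge2$. The total variation distance is at most half the square root of this, which is below $1/6$. So, for any event $E$ and either parity,
\begin{equation}\label{eq:transfer}
P_k(E)\ge P_0(E)-1/6\quad\text{for some }k\ge1\text{ of that parity}.
\end{equation}
Let $\hat\jmath$ be the first index of $\hat\pi_n$.

For (b), take $m=1$. Some parity of $\hat\jmath$ has $P_0$-probability at least $1/2$. By \eqref{eq:transfer}, it has probability at least $1/3$ under some $P_k$ with $k$ of the other parity. On that event, \eqref{eq:stairs} gives $\Dist(\hat\pi_n)=\eps/8$.

For (a), suppose first that $\ell<2r$. Then $u(a+z)-u(a)<2r$. If $u$ is nonincreasing, then also $u(a+z)-u(a)\le Kt\ell<\eps/16$. In each case Lemma \ref{lem:pair} shows that the asserted bound on regret is negative, so there is nothing to prove.

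Suppose that $\ell\ge2r$, and take $m=\lceil\ell/(4r)\rceil$, so that $2r\le\ell/m\le4r$. One of the events
\[
\{\hat\jmath\ge m\},\qquad\{\hat\jmath<m,\ \hat\jmath\text{ even}\},\qquad\{\hat\jmath<m,\ \hat\jmath\text{ odd}\}
\]
has $P_0$-probability at least $1/3$. Under $P_0$ the vector $a$ is Pareto optimal. On the first event the regret is therefore at least $u(a+z)-u(a)\ge\Psi(t)/3-2\eps$, as required.

If it is one of the other two events, \eqref{eq:transfer} gives it probability at least $1/6$ under some $P_k$ with $k$ of the opposite parity. Let $j<m$ have the parity specified by the event. The step from $j$ to $j+1$ costs each group at most $Kt\ell/m\le4Ktr=\eps/8$, and it benefits some group. By \eqref{eq:stairs}, $\pi_{j+1,k}$ then dominates every policy with first index $j$. So every Pareto optimal policy has a first index $j'$ with $\min(j',m)\ne j$. In a coordinate with $z_s=\ell$, its welfare differs from that of $\hat\pi_n$ by at least
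\[
\ell/m-\eps/8\ge2r-4Ktr\ge r .
\]
Hence $\Dist(\hat\pi_n)\ge r$ on the event. \qed

\subsection{Proof of Corollary \ref{cor:rates}}

By Theorem \ref{thm:rate} it suffices to evaluate $\rho(\eps)$ for $0<\eps\le1$. Always $\rho(\eps)\ge\eps$.

(i) If $u$ is not nonincreasing, then $\rho(\eps)\ge\Psi(0)>0$. Suppose that it is nonincreasing, and let $w'-w\in\mathcal C_t$. The coordinatewise maximum $w\vee w'$ is within $2Kt$ of $w'$, so $u(w')\le u(w\vee w')+2Kt\le u(w)+2Kt$. Thus $\Psi(t)\le2Kt$, and $t=\sqrt\eps$ gives $\rho(\eps)\le(2K+1)\sqrt\eps$.

(ii) If $\Psi(t)=0$, then $\rho(\eps)\le\eps/t$. Conversely, if $\rho(\eps)<C'\eps$, some $t>1/C'$ has $\Psi(t)<C'\eps$. Letting $\eps\to0$ gives $\Psi(1/C')=0$. The last claim follows from Lemma \ref{lem:cone}(iii).

(iii) The pair $w=0$, $w'=(-t/2,1,0,\dots,0)$ shows that $\Psi(t)\ge t/2$. With (i), $\rho(\eps)\asymp\sqrt\eps$.

(iv) We omit the scaling constant. Let $z=w'-w\in\mathcal C_t$ and $\ell=\max_sz_s\ge0$. The group that gains $\ell$ lowers its term of $u$ by at least $\ell^\beta$. Each other group loses at most $Kt\ell$, which raises its term by at most $\beta2^{\beta-1}Kt\ell$. Maximizing over $\ell$ gives $\Psi(t)\lesssim t^{\beta/(\beta-1)}$.

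Conversely, let $\ell=(t/4)^{1/(\beta-1)}$, $w=(0,1-\ell,0,\dots,0)$ and $w'=(-t\ell/2,1,0,\dots,0)$. Then $w'-w\in\mathcal C_t$ and $u(w')-u(w)\ge t\ell/2-\ell^\beta=t\ell/4$. Hence $\Psi(t)\asymp t^{\beta/(\beta-1)}$, and $\rho(\eps)\asymp\eps^{\beta/(2\beta-1)}$. \qed

\subsection{Proof of Proposition \ref{prop:thr}}

Choose $\eta\in(0,1/3)$ with $1-3\eta\ge c$. Under $P_\theta$, both groups put mass $\eta2^{-k}$ on the point $2^{-k}$, for $k\ge1$. Group 1 puts mass $1-2\eta$ on $-1$ and $\eta$ on $1$. Group 2 puts mass $\eta$ on $-1$ and $1-2\eta$ on $1$. Let $Y(0)=0$. Let $Y(1)=0$ at $-1$ and $Y(1)=-1$ at $1$. At $2^{-k}$, let $Y(1)$ equal $-\theta_k$ in group 1 and $1$ in group 2. These laws satisfy the condition of Lemma \ref{lem:diag}.

On the support, a threshold treats nobody, everybody, or the set $\{-1\}\cup\{2^{-j}:j\ge k\}$ for some $k\in\mathbb N\cup\{\infty\}$. Policies of the last kind have disparity $1-3\eta$, and their welfare is the right side of \eqref{eq:tail}. Treating everybody is dominated by the policy with $k=1$.

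For finite $\theta$, treating nobody is also dominated, and $W(\Po)$ is finite. So the event $E_n$ that $\hat\pi_n$ treats nobody or everybody has vanishing probability. By Lemma \ref{lem:diag}, $\liminf_nP_\theta(E_n)=0$ for some infinite $\theta$. Under this $\theta$, treating nobody is Pareto optimal, so $U^\star=0$. Outside $E_n$ we have $U(\hat\pi_n)=1-3\eta\ge c$. \qed

\end{document}
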